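\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\numberwithin{equation}{section}
\def\RR{\mathbb{R}}
\def\EE{\mathbb{E}}
\def\PP{\mathcal{P}}
\def\tL{\widetilde L}
\def\tU{\widetilde U}

\title{\large\textsc{Determining Conditional Distributions by Regression with $q$-norm Loss and Threshold}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Regression with the $\epsilon$-insensitive $q$-norm loss learns a centre of the conditional distribution, and this centre moves with the threshold $\epsilon$. We ask how much of the distribution can be read from the movement. For a symmetric distribution there is no movement. We prove that every other distribution with an exponential moment is determined completely, as soon as $q$ ranges over a set with an accumulation point in $(1,\infty)$. No finite set of exponents has this property. For bounded outputs, the integer exponents and an arbitrarily short interval of thresholds $[0,\epsilon_0]$ also suffice. It follows that asymmetric conditional distributions can be learned consistently from the predictions of the kernel regularization scheme alone.
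\end{abstract}

\section{Introduction}
This paper concerns an inverse problem for the $\epsilon$-insensitive $q$-norm loss
$$\psi_q^\epsilon(u)=(|u|-\epsilon)_+^q,\qquad q>1,\quad \epsilon\geq0 .$$
Let $X$ be a compact metric space and $\rho$ a probability measure on $X\times\RR$, with marginal $\rho_X$ and conditional distributions $\rho_x$. Let $\mathcal H_K$ be the reproducing kernel Hilbert space of a Mercer kernel $K$. For an independent sample ${\bf z}=\{(x_t,y_t)\}_{t=1}^T$, Hu and Yao \cite{HY} analysed the algorithm
\begin{equation}\label{alg}
f_{{\bf z},q}^\epsilon=\arg\min_{f\in\mathcal H_K}\Big\{\frac1T\sum_{t=1}^T\psi_q^\epsilon(y_t-f(x_t))+\lambda\|f\|_K^2\Big\}.
\end{equation}
They showed that the minimizer $f_q^\epsilon$ of the expected loss satisfies $\|f_q^\epsilon-f_q^0\|_\infty\leq\epsilon$, and they removed this bias by letting $\epsilon\to0$. We treat the bias as data and ask: \emph{do the numbers $f_q^\epsilon(x)$ determine $\rho_x$?}

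Earlier work relates such numbers to symmetry. For $q=1$, Steinwart and Christmann \cite{SC} discussed the effect of the threshold on estimating the median. The target is then an average of two opposite quantiles \cite{MU}, a quantity that Doksum \cite{Dok} used to describe asymmetry. For $\epsilon=0$, Kovchegov \cite{Kov} defined skewness through monotonicity in $q$. Eberl and Klar \cite{EK} characterized symmetry by the stop-loss transform, which is the transform used below when $q=2$. Mao, Mohri and Zhong \cite{MMZ} studied when losses of this kind recover the mean of a symmetric distribution. Results that determine the whole distribution use other data: the minimizers of losses with different weights on the two sides, as for quantiles and expectiles \cite{KB,NP}, or the values of power moments \cite{LH}. We know of no earlier result of this kind for the minimizers of the even losses $\psi_q^\epsilon$. These minimizers cannot distinguish two distributions that are symmetric about the same point. We show that symmetry is the only obstruction.

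Let $\PP$ be the set of probability measures $\mu$ on $\RR$ with $\int e^{c|y|}d\mu<\infty$ for some $c>0$. It contains all bounded and all Gaussian distributions. We call $\mu$ \emph{asymmetric} if it is not symmetric about any point. Let $\alpha\geq-\infty$ and $\beta\leq\infty$ be the infimum and supremum of its support, and put $R(\mu)=(\beta-\alpha)/2$. For $0\leq\epsilon<R(\mu)$ the \emph{risk}
$$t\mapsto\int\psi_q^\epsilon(y-t)\,d\mu(y)$$
has a unique minimizer $m_q^\epsilon(\mu)$, which is continuous in $(q,\epsilon)$. In this range $f_q^\epsilon(x)=m_q^\epsilon(\rho_x)$. We call the function $\epsilon\mapsto m_q^\epsilon(\mu)$ on $[0,R(\mu))$ the \emph{threshold path} of $\mu$ with exponent $q$.

We begin with a special case, in which the exponents stay in a compact range.

\begin{theorem}\label{special}
Let $Q$ be a nonempty subset of a compact subinterval of $(1,\infty)$. If $Q$ is infinite, then every asymmetric $\mu\in\PP$ is determined within $\PP$ by its threshold paths with exponents in $Q$. If $Q$ is finite, then two different asymmetric distributions on $[-1,1]$ share all these paths.
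\end{theorem}

The general results need less than equality of paths.

\begin{definition}
Let $\mu,\nu\in\PP$, $Q\subset(1,\infty)$ and $E\subset[0,R(\mu))$. We say that $\nu$ follows $\mu$ on $Q\times E$ if $m_q^\epsilon(\mu)$ is a minimizer of the risk of $\nu$ for every $(q,\epsilon)\in Q\times E$.
\end{definition}

\begin{example}
For $\mu=(1-p)\delta_{-1}+p\delta_1$ with $0<p<1$, the paths are the segments
$$m_q^\epsilon(\mu)=(1-\epsilon)\tanh\Big(\frac{1}{2(q-1)}\log\frac p{1-p}\Big),\qquad 0\leq\epsilon<1 .$$
If $p=\frac12$, every $\nu\in\PP$ that is symmetric about $0$ follows $\mu$. If $p\neq\frac12$, the next theorem shows that only $\mu$ itself does, even for $Q=[2,2.01]$.
\end{example}

\begin{theorem}\label{main}
Let $Q\subset(1,\infty)$ have an accumulation point in $(1,\infty)$, and let $\mu\in\PP$ be asymmetric. If $\nu\in\PP$ follows $\mu$ on $Q\times[0,R(\mu))$, then $\nu=\mu$.
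\end{theorem}

No density or noise condition is assumed. The asymmetry may be confined to a tiny interval, and the symmetric part of $\mu$ outside that interval is still determined.

The thresholds in \cite{HY} are small. Small thresholds already carry all the information if large exponents are available. The relevant condition on $Q$ is
\begin{equation}\label{muntz}
\sum_{q\in Q}\frac{q-1}{q^2}=\infty .
\end{equation}

\begin{theorem}\label{small}
Suppose that $Q\subset(1,\infty)$ contains both $q$ and $q+1$ for arbitrarily large $q$. Let $\mu,\nu\in\PP$ have compact support, let $\mu$ be asymmetric, and let $0<\epsilon_0<R(\mu)$. If $\nu$ follows $\mu$ on $Q\times[0,\epsilon_0]$, then
$$\nu=\gamma\mu+(1-\gamma)\delta_{(\alpha+\beta)/2}\qquad\hbox{for some }\gamma\geq0 .$$
If moreover (\ref{muntz}) holds, as it does for $Q=\{2,3,4,\dots\}$, then $\nu=\mu$.
\end{theorem}

Condition (\ref{muntz}) cannot be weakened, even when all thresholds are used.

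\begin{proposition}\label{sharp}
If a nonempty set $Q\subset(1,\infty)$ violates (\ref{muntz}), then two different asymmetric distributions on $[-1,1]$ have the same threshold path for every $q\in Q$.
\end{proposition}

We now return to the algorithm (\ref{alg}). Suppose, as in \cite{HY}, that each $\rho_x$ is supported in $[-\frac12,\frac12]$, and let $\pi$ denote truncation to $[-1,1]$. Take $Q$ as in Theorem \ref{main} and a sequence $(q_j,\epsilon_j)$ dense in $Q\times[0,\frac12]$. For a probability measure $\nu$ on $[-\frac12,\frac12]$ put
$$V_{{\bf z},x}(\nu)=\sum_{j\geq1}2^{-j}\min\Big\{1,\Big|\int(\psi_{q_j}^{\epsilon_j})'\big(y-\pi(f_{{\bf z},q_j}^{\epsilon_j}(x))\big)\,d\nu(y)\Big|\Big\}.$$
Fix a weakly dense sequence of such measures. Let $\widehat\rho_x$ be its first member at which $V_{{\bf z},x}$ is within $1/T$ of its infimum. This estimator uses only the predictions of (\ref{alg}) at the point $x$.

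\begin{corollary}\label{learn}
Let $\mathcal H_K$ be dense in $C(X)$ and $\lambda=T^{-1/2}$. Let $X_0$ be the set of $x$ for which $\rho_x$ is asymmetric, and let $W_1$ be the Wasserstein distance. Then
$$\lim_{T\to\infty}\EE\int_{X_0}W_1(\widehat\rho_x,\rho_x)\,d\rho_X=0 .$$
\end{corollary}

\begin{remark}
We do not know whether (\ref{muntz}) is sufficient for every set $Q$, whether the single threshold $\epsilon=0$ can suffice, or whether some finite $Q$ suffices when both distributions have densities. Corollary \ref{learn} gives no rate.
\end{remark}

The function $m_q^\epsilon(\mu)$ need not be analytic in $q$, so the data cannot simply be continued to other exponents. Section 2 shows that two exponents $q$ and $q+1$ force a ratio of tail integrals to be invariant under a map of the line. Section 3 uses this for large $q$, where the map is close to the identity. Section 4 extends the hypothesis of Theorem \ref{main}, for a short range of thresholds, to an interval of exponents of length two, so that Section 2 applies. That step adapts the idea of Boman's local vanishing theorem \cite{Bom} and uses the classical cutoff functions built by repeated convolution \cite[Chapter 1]{Hor}.

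\section{Tail Balance and Comparison of Exponents}
We write $s=q-1$ and $S=Q-1$. For a finite signed measure $\sigma$ whose variation has an exponential moment, and for $\operatorname{Re}s>0$, define
$$L_s^\sigma(a)=\int_{y<a}(a-y)^s\,d\sigma(y),\qquad U_s^\sigma(b)=\int_{y>b}(y-b)^s\,d\sigma(y).$$
We omit the superscript when $\sigma=\mu$. These functions are jointly continuous and holomorphic in $s$, and
\begin{equation}\label{der}
(L_{s+1}^\sigma)'=(s+1)L_s^\sigma,\qquad (U_{s+1}^\sigma)'=-(s+1)U_s^\sigma .
\end{equation}

\begin{lemma}\label{uniq}
Each of the following conditions implies that $\sigma$ vanishes on $(-\infty,a)$.
\begin{enumerate}
\item[(i)] $L_{s+n}^\sigma(a)=0$ for some $s>0$ and all integers $n\geq0$.
\item[(ii)] $L_s^\sigma(a)=0$ for all $s$ in a set with an accumulation point in $(0,\infty)$.
\item[(iii)] $L_s^\sigma=0$ on $(-\infty,a]$ for some $s>0$.
\end{enumerate}
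The reflected statements hold for $U_s^\sigma$.
\end{lemma}
\begin{proof}
Under (i) the measure $(a-y)_+^s\,d\sigma(y)$ has an exponential moment and all its moments vanish, so it is zero. Condition (ii) implies (i) by the identity theorem. Condition (iii) implies (i) by integrating (\ref{der}).
\end{proof}

Call $(a,b)$, with $a\leq b$, a \emph{mirror pair} for $\sigma$ if the reflection $y\mapsto a+b-y$ carries $\sigma|_{(-\infty,a)}$ onto $\sigma|_{(b,\infty)}$. Applying Lemma \ref{uniq}(ii) to the difference of $\sigma$ and its reflection gives the following criterion, valid whenever $S$ has an accumulation point in $(0,\infty)$:
\begin{equation}\label{mirror}
(a,b)\hbox{ is a mirror pair for }\sigma\iff L_s^\sigma(a)=U_s^\sigma(b)\hbox{ for all }s\in S .
\end{equation}
A measure with a mirror pair $(a,a)$ is symmetric.

Let $\mu\in\PP$ with $\alpha<\beta$, and let $s>0$. Then $L_s$ is an increasing homeomorphism of $(\alpha,\infty)$ onto $(0,\infty)$, and $U_s$ is a decreasing homeomorphism of $(-\infty,\beta)$ onto $(0,\infty)$. Hence
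$$\phi_s=U_s^{-1}\circ L_s:(\alpha,\infty)\to(-\infty,\beta)$$
is a decreasing homeomorphism, and $(\phi_s(a)-a)/2$ decreases strictly from $R(\mu)$ to $-\infty$. The risk is convex, with derivative $q[L_s(t-\epsilon)-U_s(t+\epsilon)]$; compare \cite[Section 2]{HY}. So for $0\leq\epsilon<R(\mu)$ its only minimizer is the midpoint of the interval $[a,\phi_s(a)]$ of length $2\epsilon$. Therefore $\nu$ follows $\mu$ on $Q\times E$ if and only if $\sigma=\nu$ satisfies the \emph{balance equation}
\begin{equation}\label{bal}
L_s^\sigma(a)=U_s^\sigma(\phi_s(a))
\end{equation}
whenever $s\in S$ and $(\phi_s(a)-a)/2\in E$. This equation is linear in $\sigma$, and $\mu$ satisfies it for all $s>0$ and $a>\alpha$.

To compare the exponents $s$ and $s+1$, define on $(\alpha,\infty)$
$$r_s=L_s^\nu/L_s,\qquad h_s=\phi_s^{-1}\circ\phi_{s+1}.$$
The function $r_s$ is continuous, and $h_s$ is an increasing homeomorphism of $(\alpha,\infty)$. All intervals below have positive length unless stated otherwise.

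\begin{lemma}\label{comp}
Suppose that $\nu$ satisfies (\ref{bal}) on an interval $J\subset(\alpha,\infty)$ for the exponents $s$ and $s+1$. Then for $a\in J$,
\begin{equation}\label{inv}
-\phi_{s+1}'(a)=\frac{L_s(a)}{L_s(h_s(a))},\qquad\hbox{and}\qquad r_s(h_s(a))=r_s(a)\ \hbox{ if }h_s(a)\in J .
\end{equation}
Moreover, one of the following holds.
\begin{enumerate}
\item[(A)] There is a constant $c$ with $\phi_s(a)=c-a$ on $J$.
\item[(B)] $r_s$ is constant on a subinterval of $J$.
\item[(C)] $h_s$ has no fixed point in $J$.
\end{enumerate}
\end{lemma}
\begin{proof}
By (\ref{der}) the map $\phi_{s+1}$ is $C^1$. Let $\sigma$ be a linear combination of $\mu$ and $\nu$. Differentiating (\ref{bal}) for the exponent $s+1$ gives
\begin{equation}\label{diffbal}
L_s^\sigma(a)=-\phi_{s+1}'(a)\,U_s^\sigma(\phi_{s+1}(a)),\qquad a\in J .
\end{equation}
Since $\phi_{s+1}=\phi_s\circ h_s$, the last factor equals $L_s^\sigma(h_s(a))$ if $h_s(a)\in J$ or if $\sigma=\mu$. This proves (\ref{inv}).

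If $h_s$ is the identity on $J$, then $\phi_s=\phi_{s+1}$ and $\phi_{s+1}'=-1$ there, which gives (A). If $J$ contains both fixed and non-fixed points, it contains an open interval $J'$ that has no fixed point but has a fixed endpoint $p\in J$. One of $h_s$ and $h_s^{-1}$ moves every point of $J'$ towards $p$ without reaching it, and its iterates converge to $p$. By (\ref{inv}) and continuity, $r_s=r_s(p)$ on $J'$, which gives (B). The remaining case is (C).
\end{proof}

In case (C) the ratio $r_s$ could oscillate periodically along the orbits of $h_s$. Exponents near $s+1$ exclude this, by a maximum principle.

\begin{lemma}\label{max}
Let $\nu\leq2\mu$ and $J=(\alpha,a_1]$. Suppose that $\nu$ satisfies (\ref{bal}) on $J$ for the exponent $s$ and for all exponents near $s+1$. Then (C) implies (B).
\end{lemma}
\begin{proof}
Let $g$ be whichever of $h_s$ and $h_s^{-1}$ satisfies $g(a)<a$ on $J$. The iterates of $a_1$ under $g$ decrease to $\alpha$. By (\ref{inv}), every value of $r_s$ on $J$ is taken on the compact interval $[g(a_1),a_1]$. So $r_s$ attains its maximum $\kappa$ over $J$ at some point $\hat a$. Put $\sigma=\kappa\mu-\nu$, $\phi=\phi_{s+1}$ and $\hat b=\phi(\hat a)$. Then $L_s^\sigma\geq0$ on $J$ and $L_s^\sigma(\hat a)=0$. By (\ref{diffbal}) also $U_s^\sigma(\hat b)=0$.

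Consider $F(\theta)=L_{s+1+\theta}^\sigma(\hat a)-U_{s+1+\theta}^\sigma(\hat b)$. For small $|\theta|$ the balance equation gives
$$F(\theta)=U_{s+1+\theta}^\sigma\big(\phi_{s+1+\theta}(\hat a)\big)-U_{s+1+\theta}^\sigma(\hat b).$$
The functions $U_t(b)$ and $U_t^\sigma(b)$ are $C^1$ in $(t,b)$ for $t>1$, so $\phi_t(\hat a)$ is $C^1$ in $t$ by the implicit function theorem. Since $(U_{s+1}^\sigma)'(\hat b)=0$, we obtain $F(0)=F'(0)=0$.

Let $B$ be the beta function. Fubini's theorem, followed by the substitution $v=\phi(u)$ and (\ref{diffbal}), gives
\begin{align*}
B(\theta+1,s+1)F(\theta)&=\int_\alpha^{\hat a}(\hat a-u)^\theta L_s^\sigma(u)\,du-\int_{\hat b}^\beta(v-\hat b)^\theta U_s^\sigma(v)\,dv\\
&=\int_\alpha^{\hat a}\big[(\hat a-u)^\theta-(\phi(u)-\phi(\hat a))^\theta\big]L_s^\sigma(u)\,du .
\end{align*}
Both integrals in the first line converge absolutely for $|\theta|<1$. We may therefore differentiate at $\theta=0$, and we find
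$$\int_\alpha^{\hat a}\log\frac{\phi(u)-\phi(\hat a)}{\hat a-u}\;L_s^\sigma(u)\,du=0 .$$
By (C) and (\ref{inv}), either $-\phi'>1$ throughout $J$ or $-\phi'<1$ throughout $J$. So the logarithm never vanishes and has constant sign. Hence $L_s^\sigma=0$, that is $r_s=\kappa$, on $(\alpha,\hat a)$.
\end{proof}

\section{Large Exponents and Small Thresholds}
For large $s$ the function $L_s^\sigma$ resembles a polynomial of degree $s$. We first show that the steps of $h_s$ are much shorter than $1/s$.

\begin{lemma}\label{steps}
Let $\alpha=-1$ and $\beta=1$. As $s\to\infty$, we have $\phi_s(a)\to-a$ and $s(h_s(a)-a)\to0$, uniformly on $[-\frac12,\frac12]$. In particular $m_q^0(\mu)\to0$.
\end{lemma}
\begin{proof}
The quantities $L_s(a)^{1/s}$ and $U_s(b)^{1/s}$ increase to $1+a$ and $1-b$, uniformly on $[-1,1]$ by Dini's theorem. This gives $\phi_s(a)\to-a$, and so the fixed point $m_q^0(\mu)$ of $\phi_s$ tends to $0$.

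By Jensen's inequality, $L_s(a)^{1/s}\leq L_{s+1}(a)/L_s(a)\leq1+a$, and similarly for $U_s$. With $b=\phi_{s+1}(a)$ it follows that
$$\frac{L_s(h_s(a))}{L_s(a)}=\frac{U_s(b)}{L_s(a)}=\frac{L_{s+1}(a)/L_s(a)}{U_{s+1}(b)/U_s(b)}\longrightarrow1$$
uniformly. The function $L_s(a)/(1+a)^s=\int\big(1-\frac{1+y}{1+a}\big)_+^s\,d\mu$ is nondecreasing in $a$. Hence
$$s\Big|\log\frac{1+h_s(a)}{1+a}\Big|\leq\Big|\log\frac{L_s(h_s(a))}{L_s(a)}\Big|\longrightarrow0 .\qedhere$$
\end{proof}

\begin{lemma}\label{descent}
Let $\sigma_n$ be signed measures on a fixed compact interval, bounded in total variation and converging weakly to $\sigma$. Let $s_n\to\infty$, and let $J_n$ be closed intervals of lengths $0<d_n\leq1$ whose midpoints $a_n$ converge to $a$. If
$$d_n^{-1}\sup_{J_n}|L_{s_n}^{\sigma_n}|^{1/s_n}\to0,$$
then $\sigma$ vanishes on $(-\infty,a)$.
\end{lemma}
\begin{proof}
Write $s_n=k_n+\theta_n$ with $k_n$ an integer and $\theta_n\in[1,2)$. Passing to a subsequence, assume $\theta_n\to\theta$. Fix an integer $j\geq0$ and put $N=k_n-j$. By (\ref{der}), the $N$th derivative of $L_{s_n}^{\sigma_n}$ is $L_{\theta_n+j}^{\sigma_n}$ times a constant that is at least $N!$.

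Let $\xi_n$ be a sum of $N$ independent uniform variables on $[-\frac{d_n}{2N},\frac{d_n}{2N}]$. The $N$th central difference of a $C^N$ function $f$ at $a_n$, with step $d_n/N$, equals $(d_n/N)^N\,\EE f^{(N)}(a_n+\xi_n)$. Its absolute value is at most $2^N\sup_{J_n}|f|$. Since $N^N\leq e^NN!$,
$$\big|\EE L_{\theta_n+j}^{\sigma_n}(a_n+\xi_n)\big|\leq(2e/d_n)^{s_n}\sup_{J_n}|L_{s_n}^{\sigma_n}|\longrightarrow0 .$$
The variables $\xi_n$ are bounded and tend to $0$ in probability. So $\EE(a_n+\xi_n-y)_+^{\theta_n+j}\to(a-y)_+^{\theta+j}$, uniformly for $y$ in compact sets. Hence $L_{\theta+j}^\sigma(a)=0$ for every $j$, and Lemma \ref{uniq}(i) applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{small}]
Denote the given asymmetric distribution by $\mu_0$, and from now on let $\mu=(\mu_0+\nu)/2$. Then $\nu\leq2\mu$. On $Q\times[0,\epsilon_0]$ we have $m_q^\epsilon(\mu)=m_q^\epsilon(\mu_0)$, so both $\mu_0$ and $\nu$ follow $\mu$ there. After an affine change of variable, the support of $\mu$ has endpoints $\pm1$, and we may assume $\epsilon_0\leq\frac12$. Lemma \ref{steps}, applied also to an affine image of $\mu_0$, shows that the endpoints of the support of $\mu_0$ have midpoint $0$.

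Since $\mu_0$ is asymmetric, it differs on $(-\infty,0)$ from its reflection about $0$. Let $J\subset(-\epsilon_0,0)$ be any closed interval so near $0$ that the two already differ on $(-\infty,\min J)$. We claim that
\begin{equation}\label{claim}
\nu=\kappa\mu\quad\hbox{on }(-\infty,\min J)\qquad\hbox{for some }\kappa\in[0,2].
\end{equation}
Let $s\to\infty$ along a sequence with $s,s+1\in S$. By Lemma \ref{steps}, the balance equation eventually holds on $J$ for both exponents. Along a subsequence, the same case of Lemma \ref{comp} always occurs.

In case (A), $\phi_s(a)=c_s-a$ on $J$ with $c_s\to0$. Let $\sigma_s$ be $\mu_0$ minus its image under $y\mapsto c_s-y$. The balance equation for $\mu_0$ says that $L_s^{\sigma_s}=0$ on $J$. Lemma \ref{descent} then contradicts the choice of $J$.

In case (B), $r_s$ equals a constant $\kappa_s\in[0,2]$ on a closed subinterval of $J$. Along a subsequence, the constants and the midpoints of the subintervals converge. Lemma \ref{descent}, applied to $\nu-\kappa_s\mu$, gives (\ref{claim}).

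In case (C), let $\kappa_s$ be the value of $r_s$ at the midpoint of $J$, and put $\sigma_s=\nu-\kappa_s\mu$. The forward and backward iterates of the midpoint under $h_s$ leave $J$ at opposite ends. By Lemma \ref{steps} their steps are at most some $\eta_s=o(1/s)$. By (\ref{inv}), $L_s^{\sigma_s}$ vanishes at all the iterates in $J$.

Put $k=\lfloor s\rfloor-1$. For large $s$, each $a\in J$ lies in a subinterval of $J$ of length $2k\eta_s$ that contains $k$ distinct zeros. The remainder formula for Lagrange interpolation and (\ref{der}) give
$$|L_s^{\sigma_s}(a)|\leq(2k\eta_s)^k\binom sk\sup_J|L_{s-k}^{\sigma_s}|\leq3\cdot2^{s+1}(2k\eta_s)^k .$$
The $s$th root of the right side tends to $0$. Lemma \ref{descent}, along a subsequence on which $\kappa_s$ converges, again gives (\ref{claim}).

Since $\mu((-\infty,\min J))>0$, the constant $\kappa$ does not depend on $J$. Letting $J$ approach $0$, we get $\nu=\kappa\mu$ on $(-\infty,0)$. By reflection, $\nu=\kappa'\mu$ on $(0,\infty)$. One instance of (\ref{bal}) with $a<0<\phi_s(a)$ shows that $\kappa=\kappa'$. Thus $\nu-\kappa\mu=(1-\kappa)\delta_0$. Here $\kappa\neq2$ because $\mu_0\neq\delta_0$. So $\nu=\gamma\mu_0+(1-\gamma)\delta_0$ with $\gamma=\kappa/(2-\kappa)$.

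For the last assertion we use the full M\"untz theorem \cite{BE}: for distinct positive numbers $s_i$, the span of $1,y^{s_1},y^{s_2},\dots$ is dense in $C[0,1]$ if and only if $\sum s_i/(1+s_i^2)=\infty$. For the set $S$ this condition is equivalent to (\ref{muntz}).

Suppose that $\gamma\neq1$. By linearity $\delta_0$ satisfies the balance equation at $\epsilon=0$, which means that $m_q^0(\mu_0)=0$ for all $q\in Q$. Let $\omega$ be the difference of $\mu_0$ and its reflection about $0$, restricted to $(0,1]$. Then $\omega$ annihilates $y^s$ for all $s\in S$. After adding a suitable atom at $0$, it also annihilates the constants. Under (\ref{muntz}) this forces $\omega=0$, contrary to the asymmetry of $\mu_0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{sharp}]
By the M\"untz and Hahn--Banach theorems, some nonzero signed measure on $[0,1]$ annihilates $1$ and all $y^s$ with $s\in S$. Its restriction $\omega=\omega_+-\omega_-$ to $(0,1]$ is nonzero, and we normalize it to total variation one. Let $\mu$ be the sum of $\omega_+$ and the reflection of $\omega_-$ about $0$.

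For $s\in S$ we have $L_s(0)=U_s(0)>0$, so $\phi_s(0)=0$. As $\phi_s$ is decreasing, $a\leq\phi_s(a)$ implies $a\leq0\leq\phi_s(a)$. For such $a$, both sides of (\ref{bal}) vanish when $\sigma=\delta_0$. Hence $\mu$ and $(\mu+\delta_0)/2$ have the same paths. If either were symmetric, its centre would be $m_q^0(\mu)=0$, and then $\omega_+=\omega_-$, which is impossible.
\end{proof}

\begin{remark}
For $Q=\{2,\dots,n\}$ uniqueness fails among densities too. Let $\mu$ have a density on $[-1,1]$ that is not even and equals a positive constant for $\frac12\leq|y|\leq1$. Let $g\neq0$ be small, smooth, supported in $(\frac12,1)$ and orthogonal to the polynomials of degree less than $n$. The measure $g(|y|)\,dy$ satisfies (\ref{bal}) for $a\leq-\frac12$, because there $\phi_s(a)=-a$. For $-\frac12<a\leq\phi_s(a)$ both sides vanish. So adding it to $\mu$ changes none of the paths with $q\in Q$.
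\end{remark}

\section{Recovering the Distribution by Iteration}
In this section we prove Theorem \ref{main}. The main task is to reach two exponents at distance one, starting from exponents that may all be very close together.

For the next lemma, assume that $\nu\leq2\mu$. Let $(a_0,b_0)$ be either $(\alpha,\beta)$, or a mirror pair for both $\mu$ and $\nu$ with $\alpha<a_0<b_0$. Put
$$\tL_s^\sigma(a)=L_s^\sigma(a)-L_s^\sigma(a_0)\quad(a>a_0),\qquad\tU_s^\sigma(b)=U_s^\sigma(b)-U_s^\sigma(b_0)\quad(b<b_0),$$
where $L_s^\sigma(-\infty)=U_s^\sigma(\infty)=0$. For $\sigma=\mu$ and for $\sigma=\nu$, the two subtracted terms are equal. For real $s>0$ define continuous functions on $\RR$ by
$$\Phi_s=\tL_s^\nu\circ\tL_s^{-1},\qquad\Psi_s=\tU_s^\nu\circ\tU_s^{-1}\qquad\hbox{on }(0,\infty),$$
and $\Phi_s=\Psi_s=0$ on $(-\infty,0]$. Then $\nu$ satisfies (\ref{bal}) at $a>a_0$ exactly when $\Phi_s$ and $\Psi_s$ agree at $\tL_s(a)$.

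\begin{lemma}\label{prop}
For each compact interval $I\subset(0,\infty)$ there is $c_I>0$ with the following property. Let $s_0\in I$ and $0<\tau\leq1/e$. Suppose that $\Phi_s=\Psi_s$ on $[0,\tau]$ for all $s$ in a set accumulating at $s_0$. Then $\Phi_s=\Psi_s$ on $[0,\tau/2]$ whenever $|s-s_0|\leq c_I/\log(1/\tau)$.
\end{lemma}
\begin{proof}
We give the estimates for the left tail. Those for the right tail are the same, and we choose the constants to serve for both. Put
$$k_s(u)=\int_{y<u}(u-y)^{s-1}d\mu(y),\qquad v_z(u)=z\int_{y<u}(u-y)^{z-1}d\nu(y).$$
By Fubini's theorem, $\tL_s(a)=s\int_{a_0}^ak_s$ and $\tL_z^\nu(a)=\int_{a_0}^av_z$. For almost every $u$, the number $k_s(u)$ is finite for all $s>0$. For such $u$, the function $v_z(u)$ is holomorphic in $\operatorname{Re}z>0$ and $|v_z(u)|\leq2|z|k_{\operatorname{Re}z}(u)$.

\emph{A disc on which the tail integrals move little.} Define $\bar a$ by $\tL_{s_0}(\bar a)=\tau$, and let $M(s)=\int_{a_0}^{\bar a}k_s$ and $d=\frac12\min I$. The point $\bar a$ is bounded above uniformly in $s_0$ and $\tau$, and hence so are $M(s_0\pm d)$. By H\"older's inequality $M$ is log-convex, and $M(s_0)=\tau/s_0$. So for $|s-s_0|\leq w_0:=d/\log(1/\tau)$,
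$$M(s)\leq C\tau^{1-|s-s_0|/d}\leq Ce\tau .$$
It follows that $|\tL_z(u)|\leq|z|M(\operatorname{Re}z)\leq C_1\tau$ for $a_0<u\leq\bar a$ and complex $z$ with $|z-s_0|\leq w_0$. Here $C$ and $C_1\geq1$ depend only on $\mu$, $(a_0,b_0)$ and $I$. Let $w=w_0/(8C_1)$ and $D=\{z:|z-s_0|\leq w\}$. The Schwarz lemma gives
\begin{equation}\label{move}
|\tL_z(u)-\tL_{s_0}(u)|\leq\tau/4\qquad(z\in D,\ a_0<u\leq\bar a).
\end{equation}
In particular $\tL_s(\bar a)\geq3\tau/4$ for real $s\in D$. Moreover
$$H(u):=\sup_{z\in D}|v_z(u)|\leq2(s_0+w)\big(k_{s_0-w}(u)+k_{s_0+w}(u)\big)$$
is integrable on $(a_0,\bar a)$.

\emph{Smoothing.} Fix $\ell_0\in[0,\tau/2]$. Let $\xi_N$ be a sum of $N+1$ independent uniform variables on $[-\eta,\eta]$, where $\eta=\tau/(4N+4)$. Put $g_N(\ell)=\operatorname{Prob}(\ell_0+\xi_N>\ell)$. This function is the convolution of a continuous function bounded by $1$ with $N$ uniform densities. So $g_N\in C^N$ and $|g_N^{(j)}|\leq\eta^{-j}$ for $0\leq j\leq N$. Since $\ell_0+\xi_N\leq3\tau/4$, for real $s\in D$ we have
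\begin{equation}\label{smooth}
\EE\,\Phi_s(\ell_0+\xi_N)=\int_{a_0}^{\bar a}g_N(\tL_s(u))\,v_s(u)\,du .
\end{equation}

Fix $u$ and a real $s'$ with $|s'-s_0|\leq w/2$. Let $P$ be the Taylor polynomial of degree $N$ of $g_N$ at $\tL_{s'}(u)$. Replacing $g_N$ by $P$ does not change the $s$-derivatives of the integrand at $s'$ up to order $N$. By (\ref{move}),
$$|P(\tL_z(u))|\leq e^{\tau/(2\eta)}=e^{2N+2}\qquad(z\in D).$$
Cauchy's estimate, applied to the holomorphic function $P(\tL_z(u))v_z(u)$, bounds the $j$th of these derivatives by $j!\,(2/w)^je^{2N+2}H(u)$. So (\ref{smooth}) can be differentiated $N$ times under the integral sign. Together with the same argument for $\Psi_s$, this shows that
$$G_N(s)=\EE\,(\Phi_s-\Psi_s)(\ell_0+\xi_N)$$
is $C^N$ for $|s-s_0|<w/2$, and that $|G_N^{(N)}|\leq A\,N!\,(2e^2/w)^N$ with $A$ independent of $N$.

By hypothesis the zeros of $G_N$ accumulate at $s_0$. By Rolle's theorem, its derivatives up to order $N$ vanish there. Taylor's formula now gives
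$$|G_N(s)|\leq A\big(2e^2|s-s_0|/w\big)^N,$$
which tends to $0$ if $|s-s_0|\leq w/16$. On the other hand $G_N(s)\to\Phi_s(\ell_0)-\Psi_s(\ell_0)$, because $\xi_N$ is bounded and tends to $0$ in probability. The lemma follows with $c_I=d/(128C_1)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
\emph{Step 1: reduction to $\nu\leq2\mu$.} Let $\bar\mu=(\mu+\nu)/2$ and $q\in Q$. For $\epsilon<R(\mu)$, the point $m_q^\epsilon(\mu)$ minimizes the risks of both $\mu$ and $\nu$. If $R(\mu)<\infty$, let $a\downarrow\alpha$ in (\ref{bal}). By (\ref{mirror}), $(\alpha,\beta)$ is a mirror pair for $\nu$. So $(\alpha+\beta)/2$ minimizes both risks for every $\epsilon\geq R(\mu)$.

Thus the two risks always have a common minimizer, and $\nu$ follows $\bar\mu$ on $Q\times[0,R(\bar\mu))$. If $\bar\mu$ were symmetric about $c$, then $m_q^0(\mu)=c$ for all $q\in Q$, and $\mu$ would be symmetric by (\ref{mirror}). Since $\nu=\bar\mu$ implies $\nu=\mu$, we may replace $\mu$ by $\bar\mu$.

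\emph{Step 2: iteration.} By (\ref{mirror}), a point $a>\alpha$ is the left end of a mirror pair for $\mu$ exactly when $\phi_s(a)=\phi_1(a)\geq a$ for all $s>0$. Such points form a closed subset of $(\alpha,\infty)$ that is bounded above. If it is nonempty, let $a_0$ be its maximum and $b_0=\phi_1(a_0)$. Then $a_0<b_0$ because $\mu$ is asymmetric, and $(a_0,b_0)$ is a mirror pair for $\nu$ by (\ref{bal}) and (\ref{mirror}). If it is empty, let $(a_0,b_0)=(\alpha,\beta)$. In both cases,
\begin{equation}\label{inner}
\mu\hbox{ has no mirror pair }(a,b)\hbox{ with }a>a_0 .
\end{equation}

Let $s_0>0$ be an accumulation point of $S$, and let $I=[s_0,s_0+2]$. Fix $p\in(a_0,b_0)$. Choose $0<\tau\leq1/e$ smaller than $\tL_s(p)$ and $\tU_s(p)$ for all $s$ in a neighbourhood of $I$. For such $s$, the inequality $\tL_s(a)\leq\tau$ implies $a<p<\phi_s(a)$. So the hypothesis gives $\Phi_s=\Psi_s$ on $[0,\tau]$ for all $s\in S$ near $s_0$.

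Define $s_{j+1}=s_j+c_I/\log(2^j/\tau)$. As long as $s_j\in I$, Lemma \ref{prop} and induction give
$$\Phi_s=\Psi_s\quad\hbox{on }[0,2^{-j-1}\tau]\qquad\hbox{for }s_j\leq s\leq s_{j+1}.$$
The series $\sum_j1/\log(2^j/\tau)$ diverges, so finitely many steps cover $I$. By Dini's theorem, $\tL_s(a)\to0$ uniformly on $I$ as $a\downarrow a_0$. Hence there is $a_1>a_0$ such that, for every $s\in I$, we have $a_1<\phi_s(a_1)$ and $\nu$ satisfies (\ref{bal}) on
$$J=[a_0,a_1]\cap(\alpha,\infty).$$

\emph{Step 3: the left tails are proportional.} Let $s\in(s_0,s_0+1)$ and apply Lemma \ref{comp} on $J$. In case (A), $L_s(a)=U_s(c-a)$ on $J$. If $a_0$ is finite, then $c=a_0+b_0$, and the identity extends to all $a\leq a_0$ by the choice of $(a_0,b_0)$. So it holds on $(-\infty,a_1]$. By Lemma \ref{uniq}(iii), $(a_1,c-a_1)$ is a mirror pair for $\mu$, contrary to (\ref{inner}). In case (C) we must have $a_0=\alpha$, since otherwise $a_0$ is a fixed point of $h_s$ in $J$. Then Lemma \ref{max} applies. Thus (B) holds for every $s\in(s_0,s_0+1)$.

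There are only countably many intervals with rational endpoints. So there is one such interval $J'\subset(a_0,a_1)$ on which $r_s$ is constant for uncountably many $s$. For $a,a'\in J'$, the holomorphic function $L_s^\nu(a)L_s(a')-L_s^\nu(a')L_s(a)$ of $s$ then vanishes identically. Hence for every $s>0$ there is $\kappa(s)$ with $L_s^\nu=\kappa(s)L_s$ on $J'$. By (\ref{der}), $\kappa(s+1)=\kappa(s)$. Lemma \ref{uniq}(i) now shows that
$$\sigma=\nu-\kappa(1)\mu$$
vanishes on $(-\infty,a_2)$ for some $a_2>a_0$.

\emph{Step 4: conclusion.} We return to the exponents in $S$. Fix one of them, and decrease $a_2>a_0$ so that $a_2\leq\phi_s(a_2)$. By (\ref{bal}), $U_s^\sigma=0$ on $[\phi_s(a_2),\infty)$. By Lemma \ref{uniq}(iii), $\sigma$ vanishes on $(\phi_s(a_2),\infty)$.

Suppose that $\sigma\neq0$. The least and greatest points $a^*$ and $b^*$ of its support satisfy $a_0<a^*\leq b^*<b_0$. Let $s\in S$ be arbitrary. If $\phi_s(a^*)>b^*$, then for some $\delta>0$ we have $\phi_s(a)>\max\{a,b^*\}$ for all $a\in(\alpha,a^*+\delta]$. So $L_s^\sigma=0$ on $(-\infty,a^*+\delta]$ by (\ref{bal}). By Lemma \ref{uniq}(iii), this contradicts the definition of $a^*$. The reflected argument excludes $\phi_s(a^*)<b^*$.

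Therefore $L_s(a^*)=U_s(b^*)$ for all $s\in S$. By (\ref{mirror}), $(a^*,b^*)$ is a mirror pair for $\mu$, contrary to (\ref{inner}). So $\sigma=0$. Since $\mu$ and $\nu$ both have mass one, $\nu=\mu$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{special}]
An infinite $Q$ has an accumulation point in $(1,\infty)$, so Theorem \ref{main} applies. A finite $Q$ violates (\ref{muntz}), so Proposition \ref{sharp} applies.
\end{proof}

\begin{proof}[Proof of Corollary \ref{learn}]
Fix $(q,\epsilon)=(q_j,\epsilon_j)$ and write $\mathcal E(f)=\int\psi_q^\epsilon(y-f(x))\,d\rho$. Comparison with $f=0$ in (\ref{alg}) gives $\|f_{{\bf z},q}^\epsilon\|_K\leq\lambda^{-1/2}$. Truncation does not increase the loss, and the truncated loss is bounded and Lipschitz. The ball of radius $\lambda^{-1/2}$ in $\mathcal H_K$ has Rademacher complexity $O((\lambda T)^{-1/2})$. So symmetrization and contraction \cite{BM} give
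$$\EE\,\mathcal E(\pi(f_{{\bf z},q}^\epsilon))\leq\mathcal E(f)+\lambda\|f\|_K^2+C(\lambda T)^{-1/2}\qquad\hbox{for all }f\in\mathcal H_K,$$
with $C$ depending only on $q$ and $K$. By density, the infimum of $\mathcal E$ over $\mathcal H_K$ equals its infimum over all measurable functions. Hence the excess risk of $\pi(f_{{\bf z},q}^\epsilon(x))$ under $\rho_x$ tends to $0$ in mean over the sample and $x$.

Regard the samples as initial segments of one infinite sequence. Every sequence of sample sizes tending to infinity has a subsequence along which, for almost every sample and $x$, these excess risks tend to $0$ for all $j$. Fix such a sample and such an $x\in X_0$. Every limit point of the $j$th prediction minimizes the corresponding risk of $\rho_x$. So $V_{{\bf z},x}(\rho_x)\to0$, and therefore $V_{{\bf z},x}(\widehat\rho_x)\to0$.

If $\epsilon_j<R(\rho_x)$, the $j$th prediction converges to $m_{q_j}^{\epsilon_j}(\rho_x)$. This point then minimizes the corresponding risk of any weak limit point $\nu$ of $\widehat\rho_x$. By continuity, $\nu$ follows $\rho_x$ on $Q\times[0,R(\rho_x))$, and Theorem \ref{main} gives $\nu=\rho_x$. By compactness, $W_1(\widehat\rho_x,\rho_x)\to0$ along the subsequence. Bounded convergence completes the proof.
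\end{proof}

\end{document}
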